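# A Low Dimensional Semidefinite Relaxation with Ratio Θ(√log n) for Quadratic Assignment on the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quadratic assignment problem (***QAP***) $\min_{X\in\Pi}\operatorname{trace}AXBX^T$ with nonnegative flows $A$ and no linear term, where $B$ is the Hamming distance matrix of the hypercube with $n$ vertices. Every assignment is within a factor $\log_2 n$ of optimal. We give a randomized polynomial time algorithm with expected ratio $O(\sqrt{\log n})$, to our knowledge the first sublogarithmic guarantee. It rounds a semidefinite programming (***SDP***) relaxation with one $n\times n$ matrix variable, in which majorization is applied to the rows of $XBX^T$.

On every instance of this class, the doubly nonnegative relaxation of order $n^2$ exceeds our bound by at most a factor $O(\log\log n)$. Both relaxations have worst-case ratio $\Theta(\sqrt{\log n})$. Under the Unique Games Conjecture, approximation within any constant factor is NP-hard. If the flow graph excludes a fixed minor, then adding triangle inequalities gives the ratio $O((\log\log n)^2)$.

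**Keywords:** Quadratic assignment problem, semidefinite programming relaxations, majorization, hypercube, approximation algorithms.

# 1 Introduction

This paper proves worst-case guarantees for a low dimensional bound on

$$(\boldsymbol{QAP})\qquad v_{\mathbf{QAP}}:=\min_{X\in\Pi}\operatorname{trace}AXBX^T=\min_{\pi}\sum_{u,v}A_{uv}\,|\pi(u)+\pi(v)|.$$

The following assumptions hold throughout. There are $n=2^k$ facilities, and the locations are the points of $Q=\mathbb F_2^k$. The distance $B_{pq}=|p+q|$ is the Hamming weight of $p+q$. The flow matrix $A$ is symmetric and nonnegative, with zero diagonal and total flow $W:=\sum_{u,v}A_{uv}>0$. The set $\Pi$ consists of the permutation matrices, and $\pi$ ranges over the bijections from the facilities to $Q$. The problem models the placement of communicating processes on a hypercube network, and the binary encoding of states so that frequent transitions change few bits. It is NP-hard [3].

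Ding and Wolkowicz [6] obtained inexpensive bounds by *matrix lifting*. They replace $XBX^T$ by an $n\times n$ variable and restrict its eigenvalues using majorization. They compared these bounds numerically with *vector lifting*, which uses a matrix of order $n^2$, and they singled out Hamming distances as a promising class. Two questions arise. How far from the optimum can a low dimensional bound be? How much is lost by giving up vector lifting?

We address both questions for the hypercube, using a matrix lifting with optimal value $\mu^*$.

1. In randomized polynomial time we find an assignment of expected cost $O(\sqrt{kW\mu^*})$, which is $O(\sqrt{\log n})\,\mu^*$ (Theorem 2.1).
2. On every instance, the doubly nonnegative vector lifting bound lies between $\mu^*$ and $O(\log\log n)\,\mu^*$ (Theorem 2.3).
3. Both bounds have worst-case ratio $\Theta(\sqrt{\log n})$ (Theorem 3.1).
4. By item 1, an optimum of at most $\varepsilon kW$ leads to an assignment of expected cost $O(\sqrt\varepsilon)\,kW$. Under the Unique Games Conjecture, this is best possible up to an absolute constant for every small fixed $\varepsilon$ (Theorem 3.2).

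An assignment is a list of $k$ cuts that together separate all $2^k$ facilities, so there is no spare bit. Our main step shows that almost all of these cuts can nevertheless be sampled independently. Row majorization keeps the resulting collisions so close to their uniform rate that they can be repaired cheaply.

## 1.1 Outline

Sections 1.2 and 1.3 contain preliminaries and earlier work. Section 2 defines the two relaxations, rounds the smaller one, and compares them. It also treats flow graphs with an excluded minor (Theorem 2.2). Section 3 gives the lower bounds.

## 1.2 Notation and Preliminaries

We write $e$ and $E$ for the vector and matrix of ones, $\mathcal S^n$ for the symmetric matrices, and $\langle A,Y\rangle=\operatorname{trace}AY$. A *correlation matrix* is a positive semidefinite matrix with unit diagonal. Its entrywise powers $G^{\circ j}$ are again correlation matrices, with $G^{\circ0}=E$.

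For vectors, $x\prec y$ means that $x$ is majorized by $y$. That is, for each $j$ the sum of the $j$ smallest entries of $x$ is at least the corresponding sum for $y$, with equality for $j=n$. Equivalently, $x=Dy$ for a doubly stochastic $D$. In that case $\sum_i\varphi(x_i)\le\sum_i\varphi(y_i)$ for every convex $\varphi$, see [18].

For $S\subseteq\{1,\dots,k\}$ and $z\in Q$, let $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$. Put $\rho_j=1-2j/k$. Implicit constants are absolute. We assume that $k$ is larger than an absolute constant, since otherwise the upper bounds on ratios follow from Proposition 2.1.

There is a constant $c_1>0$ such that, for every large even $N$, some cubic graph $H_N$ on $N$ vertices has the following property [12]. For every real function $f$, the average of $(f(a)-f(b))^2$ over the edges is at least $c_1$ times its average over all pairs.

**Lemma 1.1** *If $N\ge n/(4k)$, then every injection of $H_N$ into $Q$ has average edge length at least $c_1k/8$.*

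**Proof.** By Hoeffding's inequality, a Hamming ball of radius $k/4$ has at most $\exp(-k/8)n\le N/2$ points. So the average distance between image points is at least $k/8$. Apply the expansion property to each coordinate and add. ■

## 1.3 Known Relaxations and Guarantees

The vector lifting relaxations are due to Zhao, Karisch, Rendl and Wolkowicz [26]. The strongest of them is the doubly nonnegative relaxation [21], which underlies recent exact solvers [13]. For the hypercube, symmetry reduces it to $k+1$ blocks of order $n$ [4]. Mittelmann and Peng [19] developed matrix liftings for Hamming and Manhattan distances. Ding, Ge and Wolkowicz [5] proved equivalences between the two kinds of lifting for quadratic terms of the form $\operatorname{trace}X^TMX$.

No constant approximation ratio is possible for general metric distances unless P = NP [22]. For the path, the ratio $O(\sqrt{\log n}\log\log n)$ was proved in [2, 9], and constant ratios are excluded under the Small Set Expansion Hypothesis [23]. For grids of fixed dimension, the spreading metrics of [7] lead to the ratio $O(\log n)$, see [24, 11]. On the hypercube, a logarithmic ratio is trivial.

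Our row constraints are spreading constraints in the sense of [7], written with the exact distance distribution of the cube. We also use hyperplane rounding [10], its interpretation as hashing [1], and the idea of taking parities of bits [17]. The hardness proof adapts the long code test of [15]. The new steps are the passage from independent cuts to an exact bijection (Lemma 2.3) and the construction of a feasible vector lifting from one correlation matrix (Lemma 2.4).

# 2 SDP Relaxations and Rounding

## 2.1 Vector Lifting SDP Relaxation, VSDR

Let $Z_{up,vq}$ represent $X_{up}X_{vq}$. We use the following form of the doubly nonnegative relaxation, where $Z\in\mathcal S^{n^2}$ and each equation holds for all free indices:

$$(\boldsymbol{VSDR})\qquad
\begin{array}{rll}
v_{\mathbf{VSDR}}:=&\min&\sum_{u,v,p,q}A_{uv}B_{pq}Z_{up,vq}\\
&\text{s.t.}&\sum_qZ_{up,vq}=Z_{up,up},\quad \sum_vZ_{up,vq}=Z_{up,up}\\
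&&\sum_pZ_{up,up}=1,\quad \sum_uZ_{up,up}=1\\
&&Z\ge0,\quad Z\succeq0.
\end{array}$$

## 2.2 Matrix Lifting with Row Majorization, MSDR$_R$

Let $b\in\mathbb R^n$ contain each value $j=0,\dots,k$ exactly $\binom kj$ times. Every row of $XBX^T$ is a rearrangement of $b$. This suggests

$$(\mathbf{MSDR}_R)\qquad
\begin{array}{rll}
\mu^*:=&\min&\langle A,Y\rangle\\
&\text{s.t.}&\operatorname{diag}(Y)=0\\
&&(Y_{uv})_{v=1}^n\prec b,\quad u=1,\dots,n\\
&&G:=E-\frac2kY\succeq0,\quad Y\in\mathcal S^n.
\end{array}$$

This convex program has $n(n-1)/2$ variables and one semidefinite constraint of order $n$. The row constraints can be separated by sorting. The average of $XBX^T$ over $\Pi$ is a known relative interior point, so the ellipsoid method finds a feasible $Y$ of value at most $2\mu^*$ in polynomial time. As usual, we ignore the negligible effect of finite precision when sampling Gaussian vectors.

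For feasible $Y$, the matrix $G$ is a correlation matrix. The two smallest entries of $b$ add up to $1$, and $Y_{uu}=0$. Hence

$$Y_{uv}\ge1\qquad(u\ne v).\tag{2.1}$$

Moreover, for every $u$ and every convex $\varphi$ on $[-1,1]$,

$$\sum_v\varphi(G_{uv})\le\sum_{j=0}^k\binom kj\varphi(\rho_j).\tag{2.2}$$

**Proposition 2.1** $\;W\le\mu^*\le v_{\mathbf{VSDR}}\le v_{\mathbf{QAP}}\le kW$.

**Proof.** The first inequality follows from (2.1), and the last two are clear. Given $Z$ feasible for ***VSDR***, put

$$\Phi_{uv}(z)=\sum_pZ_{up,\,v(p+z)},\qquad Y_{uv}=\sum_z|z|\,\Phi_{uv}(z).$$

Then $Y$ and $Z$ have the same objective value. For fixed $u$, the matrix $(\Phi_{uv}(z))_{v,z}$ is doubly stochastic, so row $u$ of $Y$ is majorized by $b$. The constraints force $Z_{up,uq}=0$ for $p\ne q$, so $Y_{uu}=0$. Finally,

$$G_{uv}=\frac1k\sum_{i=1}^k\sum_{p,q}(-1)^{p_i}(-1)^{q_i}Z_{up,vq},$$

and so $Z\succeq0$ implies $G\succeq0$. ■

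### 2.2.1 A Collision Estimate

Let $h(y)=y(1-\ln y)$. This function is increasing on $(0,1]$, and $\binom kj\le\exp(kh(j/k))$.

**Definition 2.1** *An even convex function $g:[-1,1]\to[0,1]$ is* admissible *if*

$$g(\rho_j)\le\rho_j^8\exp(-16h(j/k)),\qquad 1\le j\le k/2.$$

**Lemma 2.1** *Every admissible $g$ satisfies*

$$\frac1n\sum_{j=1}^{k-1}\binom kj\Big[(1+g(\rho_j))^k-1\Big]=O(k^{-3}).$$

**Proof.** By symmetry, it suffices to sum over $j\le k/2$. Write $h_j=h(j/k)$.

First suppose that $16h_j\le2$. For $0\le x\le2$ we have $(1+\exp(-x))/2\le\exp(-x/4)$. Indeed, the logarithm of the left side is convex, and the inequality holds at both endpoints. So the $j$-th term is at most $\exp(kh_j-4kh_j)$. This is at most $k^{-3}$ for $j=1$, and at most $k^{-6}$ for $j\ge2$. These terms add up to $O(k^{-3})$.

Now suppose that $16h_j>2$. Then $g(\rho_j)\le\rho_j^8/4$, and hence

$$(1+g(\rho_j))^k-1\le k\rho_j^8\exp(k\rho_j^2/4).$$

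Let $\zeta$ be a sum of $k$ independent uniform signs, divided by $\sqrt k$. The remaining terms add up to at most $k^{-3}\,\mathbb E[\zeta^8\exp(\zeta^2/4)]$. This expectation is bounded, because $\Pr(|\zeta|>x)\le2\exp(-x^2/2)$. ■

**Lemma 2.2** *Let $\kappa=8+8\lceil1+\ln k\rceil$. The functions*

$$g_1(\rho)=\Big(\frac2\pi\arcsin\rho\Big)^{24},\qquad g_2(\rho)=\rho^\kappa$$

*are admissible.*

**Proof.** Both are even and convex. Let $y=j/k\le1/2$ and $\beta=\frac2\pi\arcsin\rho_j$. Then $0\le\beta\le\rho_j$. The maximum of $h(y)/\sqrt y$ is $2\exp(-1/2)<4/\pi$. Therefore

$$\beta=1-\tfrac4\pi\arcsin\sqrt y\le\exp\big(-\tfrac4\pi\sqrt y\big)\le\exp(-h(y)).$$

Writing $\beta^{24}=\beta^8\beta^{16}$ proves the claim for $g_1$. For $g_2$, use $\rho_j\le\exp(-2y)$ and $h(y)\le y(1+\ln k)$. ■

## 2.3 Rounding to a Permutation

**Lemma 2.3** *Let $Y$ be feasible for* $\mathbf{MSDR}_R$ *and let $g$ be admissible. Suppose that a random vector $s\in\{\pm1\}^n$ has correlations $\gamma_{uv}=\mathbb E\,s_us_v$ with $|\gamma_{uv}|\le g(G_{uv})$ for all $u,v$. From at most $2k$ independent samples of $s$, one can construct in polynomial time a random bijection $\pi$ such that*

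$$\mathbb E\,|\pi(u)+\pi(v)|\le k(1-\gamma_{uv})+O(\log k)\qquad\text{for all }u,v.$$

**Proof.** Let $t=\lceil2\log_2k\rceil$ and $k'=k-t$.

1. *Construction.* Give each facility a prefix of $k'$ bits. Each bit position is obtained from the entrywise product of two fresh samples of $s$. There are $2^t$ locations with any given prefix. If at most $2^t$ facilities have that prefix, assign them to distinct such locations. Otherwise assign a uniformly random subset of $2^t$ of them, and call the others *displaced*. Finally, put the displaced facilities in the vacant locations in any way.

2. *Collisions of pairs.* Put $x_{uv}=(1+|\gamma_{uv}|)^{k'}-1$. The function $(1+g)^{k'}-1$ is convex. By (2.2) and Lemma 2.1, for every $u$,

$$\frac1n\sum_vx_{uv}\le2\cdot2^{-t}+O(k^{-3})\le\delta,\qquad\text{where }\delta=O(k^{-2}).\tag{2.3}$$

Here $2\cdot2^{-t}$ bounds the terms $j=0$ and $j=k$.

3. *The load seen by a fixed facility.* Let $N_u$ count the facilities with the same prefix as $u$, including $u$. One prefix bit has correlations $\gamma_{uv}^2$. Thus

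$$\mathbb E\,N_u=\sum_v\Big(\frac{1+\gamma_{uv}^2}2\Big)^{k'}\ge2^t.$$

The indicator that three signs $\sigma_1,\sigma_2,\sigma_3$ agree is $(1+\sigma_1\sigma_2+\sigma_1\sigma_3+\sigma_2\sigma_3)/4$. Hence

$$4^{-t}\,\mathbb E\,N_u^2=\frac1{n^2}\sum_{v,w}\big(1+\gamma_{uv}^2+\gamma_{uw}^2+\gamma_{vw}^2\big)^{k'}.$$

If $1\ge a_1\ge a_2\ge a_3\ge0$, then $1+a_1^2+a_2^2+a_3^2\le(1+a_1)(1+a_2)$. Whichever two correlations are largest in absolute value, the summand is therefore at most

$$1+x_{uv}+x_{uw}+x_{vw}+x_{uv}x_{uw}+x_{uv}x_{vw}+x_{uw}x_{vw}.$$

By (2.3), the average of this expression over $v,w$ is at most $1+3\delta+3\delta^2$. It follows that

$$\mathbb E\,(2^{-t}N_u-1)^2\le3\delta+3\delta^2.$$

So $u$ is displaced with probability

$$\mathbb E\,(1-2^t/N_u)_+\le\mathbb E\,|2^{-t}N_u-1|=O(1/k).$$

4. *Distances.* A prefix bit separates $u$ and $v$ with probability $(1-\gamma_{uv}^2)/2\le1-\gamma_{uv}$. If neither facility is displaced, their distance is at most the distance of their prefixes plus $t$. Otherwise it is at most $k$, which adds $O(1)$ to the expectation. ■

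**Theorem 2.1** *Given $Y$ feasible for* $\mathbf{MSDR}_R$*, one can sample in polynomial time a bijection $\pi$ with*

$$\mathbb E\,|\pi(u)+\pi(v)|=O\big(\sqrt{kY_{uv}}\big)\qquad\text{for all }u\ne v.$$

*Consequently, a randomized polynomial time algorithm finds an assignment of expected cost*

$$O\big(\sqrt{kW\mu^*}\big)\le O\big(\sqrt{\log n}\big)\,\mu^*.$$

**Proof.** The signs of a centered Gaussian vector with covariance $G$ have correlations $\frac2\pi\arcsin G_{uv}$ [10]. Let $s$ be the entrywise product of 24 independent sign vectors of this kind. Then $\gamma_{uv}=g_1(G_{uv})$, so Lemma 2.3 applies. Since $1-x^{24}\le24(1-x)$ for all real $x$,

$$1-\gamma_{uv}\le24\cdot\frac4\pi\arcsin\sqrt{Y_{uv}/k}\le48\sqrt{Y_{uv}/k}.$$

By (2.1), the additive term $O(\log k)$ is $O(\sqrt{kY_{uv}})$. This proves the first claim.

Now take $Y$ of value at most $2\mu^*$. The Cauchy–Schwarz inequality gives $\sum A_{uv}\sqrt{Y_{uv}}\le\sqrt{2W\mu^*}$, and $W\le\mu^*$. ■

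**Remark 2.1** *Suppose that $G=\mathbb E\,\sigma\sigma^T$ for some random sign vector $\sigma$. A product of $\kappa$ independent copies has correlations $g_2(G_{uv})$, and Lemma 2.3 gives $v_{\mathbf{QAP}}=O(\log k)\langle A,Y\rangle$. Up to a factor $O(\log\log n)$, the whole gap thus comes from replacing mixtures of cuts by correlation matrices.*

### 2.3.1 Flow Graphs with an Excluded Minor

The *flow graph* has the edges $uv$ with $A_{uv}>0$. We use the decomposition theorem of [16, 8]. Given a $K_\ell$-minor-free graph with edge lengths and a number $r>0$, one can sample in polynomial time a vertex partition with two properties. Vertices in the same part are at graph distance at most $r$. An edge of length $y$ is cut with probability $O(\ell^2y/r)$.

**Theorem 2.2** *Suppose that the flow graph has no $K_\ell$ minor. Add the triangle inequalities $Y_{uw}\le Y_{uv}+Y_{vw}$ to* $\mathbf{MSDR}_R$*. Any feasible $Y$ can then be rounded in polynomial time to an assignment of expected cost $O(\ell^2(\log\log n)^2)\langle A,Y\rangle$.*

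**Proof.** Give each edge $uv$ the length $Y_{uv}$. By the triangle inequalities, graph distances dominate $Y$. An *$r$-factor* is the sign vector obtained by sampling a partition at scale $r$ and giving its parts independent uniform signs. Its correlation at $u,v$ is the probability that they share a part. This is zero when $Y_{uv}>r$.

Let $s$ be a product of independent factors, chosen as follows. Always include one $(k/4)$-factor. For each $r\in\{\frac12,1,2,4,\dots\}$ with $r\le k/4$, independently include an $r$-factor with probability $\min\{1,8\kappa r/k\}$.

Let $u\neq v$. If $Y_{uv}>k/4$, then $\gamma_{uv}=0$. Otherwise, by (2.1), one of the scales satisfies $Y_{uv}/2\le r<Y_{uv}$. Since $1-x\ge\exp(-2x)$ on $[0,\frac12]$,

$$0\le\gamma_{uv}\le\exp(-4\kappa Y_{uv}/k)\le(1-2Y_{uv}/k)^\kappa=g_2(G_{uv}).$$

So Lemma 2.3 applies. For an edge $uv$, summing over the $O(\log k)$ scales gives

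$$k(1-\gamma_{uv})\le O(\ell^2)\,Y_{uv}\Big(4+\sum_r8\kappa\Big)=O(\ell^2\log^2k)\,Y_{uv}.$$

The additive term of Lemma 2.3 is absorbed using (2.1). ■

## 2.4 From Matrix Lifting to Vector Lifting

Feasibility for ***VSDR*** does not require correlations to come from actual signs. This allows us to avoid the square root in Theorem 2.1. Put

$$\lambda_S=(1-2|S|/k)^4,\qquad\psi(x)=\frac1n\sum_{S\ne\emptyset}\lambda_Sx^{|S|}.$$

The average of $k$ independent uniform signs has fourth moment at most $3/k^2$. Therefore, for $0\le x\le1$,

$$0\le\psi(x)\le\min\Big\{\frac3{k^2},\ \frac{(1+x)^k-1}n\Big\}.\tag{2.4}$$

**Lemma 2.4** *Let $\Gamma$ be an entrywise nonnegative correlation matrix with $\sum_{v\ne u}\psi(\Gamma_{uv})\le1/k$ for every $u$. Then*

$$v_{\mathbf{VSDR}}\le\sum_{u,v}A_{uv}\Big(\frac k2(1-\Gamma_{uv})+14\Big).$$

**Proof.** Set $\delta=1/k$ and $\eta=8\delta$.

1. *An almost feasible point.* For $u\ne v$, take a vector in $Q$ whose bits independently equal $1$ with probability $(1-\Gamma_{uv})/2$. Add four independent uniformly random unit vectors, and let $\Phi_{uv}$ be the law of the result. Its mean weight is at most $\frac k2(1-\Gamma_{uv})+4$. Let $\Phi_{uu}$ be the point mass at $0$.

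The Fourier matrices $M_S=(\sum_z\chi_S(z)\Phi_{uv}(z))_{u,v}$ are

$$M_S=\lambda_S\Gamma^{\circ|S|}+(1-\lambda_S)I.$$

They are positive semidefinite and entrywise nonnegative. Let $R$ have zero diagonal and off-diagonal entries $R_{uv}=\psi(\Gamma_{uv})$. Its row sums, and hence its spectral norm, are at most $\delta$. For $u\ne v$ and $S\neq\emptyset$, Fourier inversion gives

$$\Phi_{uv}(0)=\tfrac1n+R_{uv},\qquad\big|\Phi_{uv}(z)-\tfrac1n\big|\le R_{uv},\qquad0\le(M_S)_{uv}\le nR_{uv}.\tag{2.5}$$

2. *Centering.* We use the linear operation known as U-centering [25]. For $F\in\mathcal S^n$ with zero diagonal and row sums $r_u$, put

$$c_u=\frac1{n-2}\Big(r_u-\frac{\sum_vr_v}{2n-2}\Big),\qquad\widetilde F=F-ce^T-ec^T+2\operatorname{Diag}(c).$$

Then $\widetilde F$ has zero diagonal and zero row sums. Furthermore,

$$\|c\|_\infty\le\frac2n\|r\|_\infty,\qquad x^T\widetilde Fx=x^TFx+2\sum_uc_ux_u^2\quad\text{for }x\perp e.\tag{2.6}$$

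3. *The corrected point.* For $z\ne0$, let $F_z$ have zero diagonal and off-diagonal entries

$$(F_z)_{uv}=\Phi_{uv}(z)-\frac{1-\Phi_{uv}(0)}{n-1}=\Phi_{uv}(z)-\frac1n+\frac{R_{uv}}{n-1}.$$

Note that $\sum_{z\ne0}F_z=0$. Define $\Phi'_{uu}=\Phi_{uu}$ and, for $u\ne v$,

$$\Phi'_{uv}(0)=0,\qquad\Phi'_{uv}(z)=\frac1{n-1}+(1-\eta)(\widetilde F_z)_{uv}\quad(z\ne0).$$

Then $\sum_z\Phi'_{uv}(z)=1$ and $\sum_v\Phi'_{uv}(z)=1$. So $Z_{up,vq}:=\Phi'_{uv}(p+q)/n$ satisfies all the equations of ***VSDR***.

4. *Nonnegativity.* By (2.5), the row sums of $F_z$ have absolute value at most $2\delta$. By (2.6), centering changes each entry by at most $8\delta/n$. Since $(1-\eta)(1+8\delta)\le1$, we obtain

$$\Phi'_{uv}(z)\ge(1-\eta)\Phi_{uv}(z)\ge0\qquad(u\ne v,\ z\ne0).\tag{2.7}$$

5. *Semidefiniteness.* Let $M'_S$ be the Fourier matrices of $\Phi'$. Then

$$Z=n^{-2}\sum_SM'_S\otimes\chi_S\chi_S^T,\qquad M'_\emptyset=E.$$

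For $S\ne\emptyset$, the identity $\sum_{z\ne0}\chi_S(z)=-1$ gives

$$M'_S=\frac{nI-E}{n-1}+(1-\eta)\widetilde T_S,\qquad T_S:=\sum_{z\ne0}\chi_S(z)F_z=M_S-I-\frac n{n-1}R.$$

In particular, $M'_Se=0$. By (2.5), the row sums of $T_S$ have absolute value at most $n\delta$. For a unit vector $x\perp e$, (2.6) and $M_S\succeq0$ now yield

$$x^TM'_Sx\ge1-(1-\eta)(1+2\delta+4\delta)\ge0.$$

Thus $Z\succeq0$.

6. *Cost.* The objective value of $Z$ is $\sum_{u,v}A_{uv}\sum_z|z|\Phi'_{uv}(z)$. The total excess of the left side of (2.7) over $(1-\eta)\Phi_{uv}(z)$ is

$$1-(1-\eta)(1-\Phi_{uv}(0))\le9\delta+1/n.$$

So the mean weight under $\Phi'_{uv}$ exceeds that under $\Phi_{uv}$ by at most $k(9\delta+1/n)\le10$. ■

**Theorem 2.3** *For all sufficiently large $k$ and every nonnegative flow matrix $A$,*

$$\mu^*\le v_{\mathbf{VSDR}}\le(8\ln k+38)\,\mu^*.$$

**Proof.** Let $Y$ be optimal for $\mathbf{MSDR}_R$ and put $\Gamma=G^{\circ\kappa}$. Since $\kappa$ is even, $\Gamma$ is a nonnegative correlation matrix and $\rho\mapsto\psi(\rho^\kappa)$ is convex. Apply (2.2) to this function. Use the first bound in (2.4) for $j=0,k$, and use the second bound with Lemma 2.1 for the other terms. This gives

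$$\sum_v\psi(\Gamma_{uv})\le6k^{-2}+O(k^{-3})\le1/k.$$

Also $\frac k2(1-\Gamma_{uv})\le\frac k2\kappa(1-G_{uv})=\kappa Y_{uv}$. By Lemma 2.4, $v_{\mathbf{VSDR}}\le\kappa\mu^*+14W$. The result follows from $\kappa\le8\ln k+24$ and Proposition 2.1. ■

# 3 Lower Bounds

## 3.1 Worst-Case Instances

**Theorem 3.1** *For every sufficiently large $k$ there is a graph on $2^k$ vertices, of maximum degree three, whose adjacency matrix satisfies*

$$\mu^*\le v_{\mathbf{VSDR}}\le15W,\qquad v_{\mathbf{QAP}}=\Omega(\sqrt k)\,W.$$

*Hence the suprema over $A$ of $v_{\mathbf{QAP}}/\mu^*$ and of $v_{\mathbf{QAP}}/v_{\mathbf{VSDR}}$ are both $\Theta(\sqrt{\log n})$.*

**Proof.** Let $m=\lceil\sqrt k\rceil$ and choose an even $N\in[n/(4m),n/(2m)]$. Replace every edge of $H_N$ by a path with $m$ edges, and add isolated vertices until there are $n$ vertices. Then $W=3Nm$.

In any assignment, the length of each path is at least the distance between its ends. By Lemma 1.1, the average edge length is at least $c_1k/(8m)=\Omega(\sqrt k)$.

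For the upper bound, assign orthonormal vectors $\xi_a$ to the vertices of $H_N$ and to the isolated vertices. To the $i$-th vertex on the path from $a$ to $a'$, assign

$$\cos\frac{\pi i}{2m}\,\xi_a+\sin\frac{\pi i}{2m}\,\xi_{a'}.$$

The Gram matrix $\Gamma$ is a nonnegative correlation matrix with $O(m)$ nonzero entries per row. By (2.4), $\sum_v\psi(\Gamma_{uv})=O(m/k^2)\le1/k$. On each edge,

$$\frac k2(1-\Gamma_{uv})=\frac k2\Big(1-\cos\frac\pi{2m}\Big)\le1.$$

Lemma 2.4 gives $v_{\mathbf{VSDR}}\le15W$. The matching upper bounds on the two ratios follow from Theorem 2.1 and Proposition 2.1. ■

**Remark 3.1** *The eigenvalue majorization of [6] cannot replace the row constraints. Split the facilities into $r$ equal classes, where $r\in[2k,4k)$ is a power of two, and put a copy of $H_{n/r}$ on each class. By Lemma 1.1, $v_{\mathbf{QAP}}=\Omega(k)W$. Let $\Xi$ be the block diagonal matrix of ones for this partition, and set*

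$$G=\Big(1-\frac2k\Big)\frac{r\Xi-E}{r-1}+\frac2k\cdot\frac{nI-E}{n-1},\qquad Y=\frac k2(E-G).$$

*Then $G$ is a correlation matrix with $Ge=0$ and $G\preceq\frac nkI$. The nonzero eigenvalues of $E-\frac2kB$ are $k$ copies of $n/k$, and $e$ lies in its kernel. Hence the eigenvalues of $Y$ are majorized by those of $B$. Moreover, $\operatorname{diag}(Y)=0$, $Ye=Be$, and $1\le Y_{uv}\le k$ for $u\ne v$. Yet $\langle A,Y\rangle=nW/(n-1)$. So these constraints alone have worst-case ratio $\Theta(\log n)$.*

## 3.2 Hardness of Approximation

We use two published results.

**Linear unique games.** By [15], the Unique Games Conjecture [14] is equivalent to the following statement. For every $\eta>0$ there is an integer $q$ for which this problem is NP-hard. The input is a probability distribution on equations $\ell_a-\ell_{a'}=c$ over $\mathbb Z_q$, with $a\ne a'$. One must distinguish the case where some labeling $\ell$ satisfies weight at least $1-\eta$ from the case where every labeling satisfies weight at most $\eta$.

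**Majority is Stablest.** Let $x$ be uniform in $\{\pm1\}^M$, and obtain $y$ by flipping each coordinate independently with probability $\varepsilon$. For $f:\{\pm1\}^M\to[-1,1]$ with Fourier coefficients $\hat f(S)$, define

$$\operatorname{Stab}(f)=\mathbb E\,f(x)f(y),\qquad\operatorname{Inf}_j^{\le d}(f)=\sum_{S\ni j,\ |S|\le d}\hat f(S)^2.$$

A Gaussian halfspace of measure in $[\frac18,\frac78]$ has noise sensitivity $\Omega(\sqrt\varepsilon)$. The theorem of [20] therefore gives an absolute constant $c_0\in(0,1]$ with the following property. For each $\varepsilon\in(0,\frac14]$ there are $\tau>0$ and $d$, independent of $M$, such that

$$|\mathbb Ef|\le\tfrac34\ \text{ and }\ \max_j\operatorname{Inf}_j^{\le d}(f)\le\tau\quad\Longrightarrow\quad\operatorname{Stab}(f)\le1-c_0\sqrt\varepsilon.\tag{3.1}$$

**Theorem 3.2** *Assume the Unique Games Conjecture. For every sufficiently small fixed rational $\varepsilon>0$, it is NP-hard to distinguish*

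$$v_{\mathbf{QAP}}\le3\varepsilon\,kW\qquad\text{from}\qquad v_{\mathbf{QAP}}\ge\frac{c_0}{16}\sqrt\varepsilon\,kW.$$

*In particular, approximation within any constant factor is NP-hard.*

**Proof.** Assume $\varepsilon\le1/24$. Take $\tau,d$ from (3.1), and choose $\eta<\min\{\varepsilon,\tau^2/(64d)\}$.

1. *Construction.* Add unused variables to the game so that there are $2^r$ of them. Put $T=\lceil r/\varepsilon\rceil$, $M=qT$ and $k=r+M$. Then $r\le\varepsilon k$, and $n=2^k$ is polynomial in the size of the game.

The facilities are the pairs $(a,x)$, where $a$ is a variable and $x\in\{\pm1\}^{\mathbb Z_q\times\{1,\dots,T\}}$. Define the shift $\sigma_c$ by $(\sigma_cx)_{j,t}=x_{j+c,t}$. Sample an equation $(a,a',c)$ and a pair $(x,y)$ as above, and join $(a,x)$ to $(a',\sigma_cy)$. Let $A$ be the symmetrization of this distribution, so that $W=1$.

2. *Completeness.* Suppose that $\ell$ satisfies weight at least $1-\eta$. Assign to $(a,x)$ the $r$ bits of $a$, followed by the $M$ bits of $\sigma_{\ell_a}x$. This is a bijection. For a satisfied equation we have $\sigma_{\ell_{a'}}\sigma_cy=\sigma_{\ell_a}y$, so the expected distance is at most $r+\varepsilon M$. The total cost is at most $r+\varepsilon M+\eta k\le3\varepsilon k$.

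3. *Finding a balanced bit.* Conversely, suppose that some assignment has cost less than $c_0\sqrt\varepsilon\,k/16$. Let $f_{a,i}(x)\in\{\pm1\}$ be bit $i$ of the location of $(a,x)$, and put

$$D(a,i)=\Pr\big[f_{a,i}(x)\ne f_{a',i}(\sigma_cy)\ \big|\ a\big].$$

Draw $a$ from its marginal distribution and $i$ uniformly. By Markov's inequality, $D(a,i)\le c_0\sqrt\varepsilon/8$ with probability at least $1/2$.

For each fixed $a$, the assignment is injective in $x$. So the entropies of its $k$ bits add up to at least $M\ge(1-\varepsilon)k$. A bit with $|\mathbb Ef_{a,i}|>\frac12$ has entropy less than $\frac56$. Such bits therefore form a fraction at most $6\varepsilon\le\frac14$.

Hence we can fix $i$, and write $f_a=f_{a,i}$, so that with probability at least $1/4$ the variable $a$ is *good*, meaning that

$$D(a,i)\le c_0\sqrt\varepsilon/8\qquad\text{and}\qquad|\mathbb Ef_a|\le\tfrac12.$$

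4. *Decoding.* For good $a$, let $\bar f_a(y)=\mathbb E[f_{a'}(\sigma_cy)\mid a]$, where the average is over $(a',c)$. Then $|\mathbb E\bar f_a|\le\frac12+2D(a,i)\le\frac34$. The noise operator is positive semidefinite, so

$$1-2D(a,i)=\mathbb E\,f_a(x)\bar f_a(y)\le\tfrac12\big(1+\operatorname{Stab}(\bar f_a)\big).$$

Thus $\operatorname{Stab}(\bar f_a)\ge1-c_0\sqrt\varepsilon/2$. By (3.1), some coordinate $(j_a,t_a)$ has $\operatorname{Inf}^{\le d}_{(j_a,t_a)}(\bar f_a)>\tau$. Influences are convex and at most $1$. So, with probability at least $\tau/2$ over $(a',c)$,

$$\operatorname{Inf}^{\le d}_{(j_a-c,\,t_a)}(f_{a'})\ge\tau/2.$$

For each variable $a'$, let $L_{a'}$ be the set of $j\in\mathbb Z_q$ such that $\operatorname{Inf}^{\le d}_{(j,t)}(f_{a'})\ge\tau/2$ for some $t$. These influences add up to at most $d$, so $|L_{a'}|\le2d/\tau$.

Label the variables independently. With probability $1/2$ give $a$ the label $j_a$, and otherwise give it a uniformly random element of $L_a$. Use an arbitrary label whenever the chosen option is undefined. The expected satisfied weight is at least

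$$\frac14\cdot\frac\tau2\cdot\frac14\cdot\frac\tau{2d}=\frac{\tau^2}{64d}>\eta.$$

So games of value at most $\eta$ give $v_{\mathbf{QAP}}\ge c_0\sqrt\varepsilon\,k/16$. The ratio of the two thresholds tends to infinity as $\varepsilon\to0$. ■

# 4 Conclusion

For nonnegative flows on the hypercube, one semidefinite constraint of order $n$ together with row majorization gives an $O(\sqrt{\log n})$ approximation. The doubly nonnegative vector lifting has the same order of worst-case ratio, and on no instance does it improve the bound by more than a factor $O(\log\log n)$. Under the Unique Games Conjecture, the square root in the rounding guarantee cannot be avoided when the normalized optimum is a small constant.

These results are asymptotic. We have not optimized the constants or carried out numerical tests. Theorem 3.1 shows tightness only for the two relaxations studied here, and Theorem 3.2 excludes only constant ratios. We do not know whether another polynomial time method attains the ratio $o(\sqrt{\log n})$, or whether the factor $\log\log n$ in Theorem 2.3 is necessary.

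# References

[1] M. CHARIKAR. Similarity estimation techniques from rounding algorithms. In *Proc. 34th STOC*, pages 380–388, 2002.

[2] M. CHARIKAR, M.T. HAJIAGHAYI, H. KARLOFF, and S. RAO. $\ell_2^2$ spreading metrics for vertex ordering problems. *Algorithmica*, 56:577–604, 2010.

[3] G. CYBENKO, D.W. KRUMME, and K.N. VENKATARAMAN. Fixed hypercube embedding. *Inform. Process. Lett.*, 25:35–39, 1987.

[4] E. DE KLERK and R. SOTIROV. Exploiting group symmetry in semidefinite programming relaxations of the quadratic assignment problem. *Math. Program.*, 122:225–246, 2010.

[5] Y. DING, D. GE, and H. WOLKOWICZ. On equivalence of semidefinite relaxations for quadratic matrix programming. *Math. Oper. Res.*, 36:88–104, 2011.

[6] Y. DING and H. WOLKOWICZ. A low-dimensional semidefinite relaxation for the quadratic assignment problem. *Math. Oper. Res.*, 34:1008–1022, 2009.

[7] G. EVEN, J. NAOR, S. RAO, and B. SCHIEBER. Divide-and-conquer approximation algorithms via spreading metrics. *J. ACM*, 47:585–616, 2000.

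[8] J. FAKCHAROENPHOL and K. TALWAR. An improved decomposition theorem for graphs excluding a fixed minor. In *Proc. APPROX-RANDOM*, pages 36–46, 2003.

[9] U. FEIGE and J.R. LEE. An improved approximation ratio for the minimum linear arrangement problem. *Inform. Process. Lett.*, 101:26–29, 2007.

[10] M.X. GOEMANS and D.P. WILLIAMSON. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42:1115–1145, 1995.

[11] A. GUPTA and A. SIDIROPOULOS. Minimum $d$-dimensional arrangement with fixed points. In *Proc. 25th SODA*, 2014. arXiv:1307.6627.

[12] S. HOORY, N. LINIAL, and A. WIGDERSON. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43:439–561, 2006.

[13] D. HOU, T.P.D. NGUYEN, and K.-C. TOH. QUADS: An SDP-based branch-and-bound solver for the quadratic assignment problem. arXiv:2611.37131, 2026.

[14] S. KHOT. On the power of unique 2-prover 1-round games. In *Proc. 34th STOC*, pages 767–775, 2002.

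[15] S. KHOT, G. KINDLER, E. MOSSEL, and R. O'DONNELL. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 37:319–357, 2007.

[16] P. KLEIN, S.A. PLOTKIN, and S. RAO. Excluded minors, network decomposition, and multicommodity flow. In *Proc. 25th STOC*, pages 682–690, 1993.

[17] E. KUSHILEVITZ, R. OSTROVSKY, and Y. RABANI. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 30:457–474, 2000.

[18] A.W. MARSHALL and I. OLKIN. *Inequalities: Theory of Majorization and its Applications*. Academic Press, New York, 1979.

[19] H. MITTELMANN and J. PENG. Estimating bounds for quadratic assignment problems associated with Hamming and Manhattan distance matrices based on semidefinite programming. *SIAM J. Optim.*, 20:3408–3426, 2010.

[20] E. MOSSEL, R. O'DONNELL, and K. OLESZKIEWICZ. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 171:295–341, 2010.

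[21] J. POVH and F. RENDL. Copositive and semidefinite relaxations of the quadratic assignment problem. *Discrete Optim.*, 6:231–241, 2009.

[22] M. QUEYRANNE. Performance ratio of polynomial heuristics for triangle inequality quadratic assignment problems. *Oper. Res. Lett.*, 4:231–234, 1986.

[23] P. RAGHAVENDRA, D. STEURER, and M. TULSIANI. Reductions between expansion problems. In *Proc. 27th CCC*, pages 64–73, 2012.

[24] D. ROTTER and J. VYGEN. $d$-dimensional arrangement revisited. *Inform. Process. Lett.*, 113:498–505, 2013.

[25] G.J. SZÉKELY and M.L. RIZZO. Partial distance correlation with methods for dissimilarities. *Ann. Statist.*, 42:2382–2412, 2014.

[26] Q. ZHAO, S.E. KARISCH, F. RENDL, and H. WOLKOWICZ. Semidefinite programming relaxations for the quadratic assignment problem. *J. Comb. Optim.*, 2:71–109, 1998.
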